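\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dl}{d_{\lambda_1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Bias Correction for Averaged Sketches Is Exact up to One Row,\\ for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bias of sketched ridge regression and of sketched Newton directions, which is the part of the error that distributed averaging cannot remove. Bartan and Pilanci showed that a modified regularization parameter removes this bias asymptotically when all singular values of the data are equal. We prove a finite-sample version for arbitrary singular values. For Gaussian and random orthogonal sketches with $m$ rows, the asymptotic formula becomes exact in each singular direction once the effective dimension is shifted by less than one. For Gaussian sketches the resulting relative bias is at most $1/(N-1)$, where $N=m-\sum_i\sigma_i^4/(\sigma_i^2+\lambda_1)^2$, and both constants are optimal. Earlier dimension-free guarantees were of order $1/\sqrt m$. We also prove that no regularization parameter improves on the order $1/m$, that exact unbiasedness with a positive parameter forces equal singular values, and that one pilot sketch suffices to attain the order $1/m$ without knowing the spectrum.
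\end{abstract}

\section{Introduction}

A simple way to solve a large regularized problem in parallel is to let $q$ workers solve independently sketched copies of it and to average their answers. The variance of the average decreases as $1/q$, while its bias is that of a single worker. The bias therefore determines how many workers are useful.

Bartan and Pilanci \cite{BP20} proposed to reduce the bias at no cost, by giving the sketched problems a regularization parameter $\lambda_2$ different from the original $\lambda_1$. Their Theorems 2 and 4 provide values of $\lambda_2$ that make a Gaussian sketch unbiased in the limit of large dimensions, under the assumption that all singular values are equal. They leave general spectra and other sketches open.

We determine the accuracy of this correction for every data matrix and at every finite size. The estimator is unchanged: each worker draws one data-independent sketch and solves one linear system.

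\subsection{Previous Work and Our Contributions}

Averaging with $\lambda_2=\lambda_1$ was analyzed in \cite{WGM17,GIANT}. The formula for general spectra is
\begin{equation}\label{eq:scaled}
\lambda_2^*=\lambda_1\Big(1-\frac{\dl}{m}\Big),\qquad \dl=\tr\big(A^TA(A^TA+\lambda_1I)^{-1}\big),
\end{equation}
where $m$ is the sketch size. This formula and the step size $\lambda_2^*/\lambda_1$ are due to Derezi\'nski, Bartan, Pilanci and Mahoney \cite{DBPM20}. They proved exact unbiasedness for a determinantal sketch whose law depends on the data, and observed experimentally that \eqref{eq:scaled} also works well for Gaussian sketches.

For data-independent sketches, asymptotic unbiasedness was established in \cite{LPJBT24,ZP23}, and in \cite{PL24} for a class that includes orthogonal sketches. Zhang and Pilanci \cite{ZP23} obtained the rate $O(m^{-1/2})$ for isotropic data. The closest finite-sample result is that of Romanov, Zhang and Pilanci \cite{RZP25}. For Gaussian sketches of an arbitrary Hessian with $m\ge1.5\dl$ and a data-driven $\lambda_2$, their dimension-free error bound has a floor of order $m^{-1/2}$. Random matrix theory suggests the order $1/m$ for bounded spectra in the proportional regime \cite{BS04}, but that theory is not uniform over spectra.

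Several works address neighboring questions. Inversion bias is bounded in \cite{DLDM21} for unregularized sub-Gaussian and sparse sketches, and in \cite{NLLM25} for sampling and Hadamard sketches. The case $\lambda_2=0$ is studied in \cite{DLLM20,DR24}, and the regime $m<\dl$ in \cite{SSZ26}. Liu and Sch\"afer \cite{LS26} change the estimator: $k$ bootstrap steps give a bias of order $(d/m)^{1+k/2}$. Their bound requires $m\ge Cd$ and has constants that depend on $k$ and on the data. For fixed $k$ it decays faster than ours as $m/d$ becomes very large, but it does not tend to zero when $m$ is proportional to $d$.

Our contributions are as follows.
\begin{itemize}
\item We show that \eqref{eq:scaled} is exact in each singular direction up to a shift of less than one row, with no condition on the spectrum or the sketch size. This replaces the floor $m^{-1/2}$ by an explicit bound of order $1/m$, which extends down to the threshold $m=\dl$.
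\item We prove a matching lower bound for every choice of $\lambda_2$. For equal singular values, we show that the existence condition of \cite[Theorem 2]{BP20} is necessary and sufficient at every finite size.
\item We extend the upper bound to orthogonal sketches, to Newton directions, and to a value of $\lambda_2$ computed from one pilot sketch.
\end{itemize}
The proofs rest on an exact identity for $2\times2$ matrices, which yields a correlation inequality for the entries of the sketched resolvent.

\subsection{Paper Organization}

Section \ref{sec:prelim} fixes notation. Section \ref{sec:ridge} contains the main result (Theorem \ref{thm:main}), the lower bound (Theorem \ref{thm:lower}) and the extensions to orthogonal sketches and unknown spectra (Theorems \ref{thm:orth} and \ref{thm:pilot}). Section \ref{sec:newton} treats Newton directions (Theorem \ref{thm:newton}), and Section \ref{sec:apps} gives two applications. All proofs are in the supplementary file that follows the references.

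\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup and Notation}

There are $q$ workers with independent sketches and a master that averages their outputs. A hat marks the output of one worker and a bar marks the average. The data are deterministic.

The matrix $A\in\R^{n\times d}$ has full column rank and thin SVD $A=U\Sigma V^T=\sum_i\sigma_iu_iv_i^T$. We write $h_i=\sigma_i^2$, with $h_1\ge\dots\ge h_d>0$. For $\kappa>0$, define
\[
p_i(\kappa)=\frac{h_i}{h_i+\kappa},\qquad d_\kappa=\sum_{i=1}^dp_i(\kappa).
\]
For the original parameter $\lambda_1>0$ we abbreviate $p_i=p_i(\lambda_1)$ and set
\[
H=A^TA+\lambda_1I,\qquad \|x\|_H^2=x^THx,\qquad N=m-\sum_{i=1}^dp_i^2\ >\ m-\dl .
\]
The letter $C$ denotes absolute constants.

\subsection{Sketching Matrices}

We use two distributions for $S\in\R^{m\times n}$, both with $\E[S^TS]=I$.
\begin{enumerate}
\item \textit{Gaussian sketch:} the entries are independent $\mathcal N(0,1/m)$ variables.
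\item \textit{Orthogonal sketch:} for $m<n$, $S$ is $\sqrt{n/m}$ times the first $m$ rows of a uniformly random orthogonal matrix.
\end{enumerate}

\section{Averaging for Regularized Least Squares}\label{sec:ridge}

The target and its sketched estimate are
\[
x^*=\arg\min_x\|Ax-b\|_2^2+\lambda_1\|x\|_2^2,\qquad
\hat x=\arg\min_x\|SAx-Sb\|_2^2+\lambda_2\|x\|_2^2 .
\]
We call $\lambda_2$ \emph{admissible} if $\lambda_2>0$, or if $\lambda_2=0$ and $m<d$. In the second case $\hat x$ is the minimizer of least norm.

Our main tool says that, in two real dimensions, averaging over rotations produces an exact ridge filter.

\begin{lemma}\label{lem:pair}
Let $D=\diag(h,h')$ with $h,h'>0$, let $Z\ne0$ be a real positive semidefinite $2\times2$ matrix, and let $O$ be a uniformly random rotation. Put $B=(I+D^{1/2}O^TZOD^{1/2})^{-1}$. Then there is $\kappa>0$ such that
\[
\E[B_{11}]=\frac{\kappa}{\kappa+h},\qquad \E[B_{22}]=\frac{\kappa}{\kappa+h'},\qquad
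\E[B_{11}B_{22}+B_{12}^2]=\E[B_{11}]\,\E[B_{22}].
\]
\end{lemma}

A limiting case, the mean projection onto a Gaussian vector in the plane, appears in \cite{GR15}. Deriving resolvent identities from rotation invariance is a standard technique, see for example \cite{PV00}.

\begin{theorem}[Exactness up to One Row]\label{thm:main}
Let $S$ be a Gaussian sketch with any $m\ge1$, and let $\lambda_2$ be admissible. There are numbers $\kappa_1\ge\dots\ge\kappa_d>0$, independent of $b$, such that
\begin{equation}\label{eq:mean}
\E[\hat x]=\sum_{i=1}^d\frac{\sigma_i\,u_i^Tb}{h_i+\kappa_i}\,v_i ,
\end{equation}
and for every $i$,
\begin{equation}\label{eq:main}
\lambda_2=\kappa_i\Big(1-\frac{d_{\kappa_i}+\delta_i}{m}\Big),\qquad
p_i(\kappa_i)-p_1(\kappa_i)\le\delta_i\le p_i(\kappa_i).
\end{equation}
In particular $-1<\delta_i<1$. Neither of these two constants can be improved.
\end{theorem}

The solution $x^*$ is the right side of \eqref{eq:mean} with every $\kappa_i$ equal to $\lambda_1$, and \eqref{eq:scaled} is \eqref{eq:main} with $\kappa_i=\lambda_1$ and $\delta_i=0$. This gives the following bias bound.

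\begin{corollary}\label{cor:bias}
Let $S$ be a Gaussian sketch with $m\ge\dl$ and $N>1$, and let $\lambda_2=\lambda_2^*$. Then for all $b$ and $i$,
\[
v_i^T\E[\hat x]=r_i\,v_i^Tx^*,\qquad 1-\frac1{4N}\le r_i\le1+\frac1{N-1}.
\]
Hence $\|\E[\hat x]-x^*\|\le\|x^*\|/(N-1)$, both in the Euclidean norm and in $\|\cdot\|_H$.
\end{corollary}

\textit{Remark:} If $\Sigma=\sigma I$, the condition $m\ge\dl$ reads $\lambda_1\ge\sigma^2(d/m-1)$, which is the condition of \cite[Theorem 2]{BP20}. The formula for $\lambda_2^*$ printed there lacks a factor $\lambda_1$ in its second term. The value $0.833$ used in the accompanying experiment agrees with \eqref{eq:scaled}.

\medskip
The next result shows what can be gained by tuning $\lambda_2$ further. Define the relative bias
\[
\beta(\lambda_2)=\sup_{b:\,x^*\ne0}\frac{\|\E[\hat x]-x^*\|_2}{\|x^*\|_2}=\max_i\frac{|\kappa_i-\lambda_1|}{h_i+\kappa_i}.
\]

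\begin{theorem}[Limits of Bias Correction]\label{thm:lower}
Let $S$ be a Gaussian sketch.
\begin{itemize}
\item[(i)] Suppose $\Sigma=\sigma I$. An admissible $\lambda_2$ with $\beta(\lambda_2)=0$ exists if and only if $m\ge\dl$. It is unique and satisfies $\lambda_2^*-\lambda_1p_1/m\le\lambda_2\le\lambda_2^*$.
\item[(ii)] If $h_i>h_j$ and $\lambda_2>0$, then
\[
\kappa_i-\kappa_j\ge\frac{\lambda_2^2}{16m}\,\frac{h_i-h_j}{(h_i+\kappa_i)(h_j+\kappa_j)} .
\]
Thus zero bias with $\lambda_2>0$ requires all singular values to be equal.
\item[(iii)] If $h_i>h_j$ and $m\ge\max(2\dl,6)$, then every admissible $\lambda_2$ has
\[
\beta(\lambda_2)\ge\frac{(1-p_i)(p_i-p_j)}{4000\,m}.
\]
\end{itemize}
\end{theorem}

For example, suppose that $A^TA$ has one eigenvalue in $[2\lambda_1,3\lambda_1]$ and one below $\lambda_1$. For $m\ge\max(2\dl,6)$ the smallest attainable bias is then of exact order $1/m$, whatever the other eigenvalues are.

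\subsection{Orthogonal Sketches}

\begin{theorem}\label{thm:orth}
For an orthogonal sketch and $\lambda_2>0$, formula \eqref{eq:mean} holds with
\[
\lambda_2=\kappa_i\,\frac{1-(d_{\kappa_i}+\delta_i)/m}{1-d_{\kappa_i}/n},\qquad|\delta_i|<1 .
\]
If $m>\dl+1$, the choice $\lambda_2=\lambda_2^*/(1-\dl/n)$ gives $\beta(\lambda_2)\le1/(m-\dl-1)$.
\end{theorem}

\subsection{Unknown Effective Dimension}

Algorithm \ref{alg:ridge} does not need the value of $\dl$. It uses the calibration equation of \cite{RZP25}, which we apply to an independent pilot sketch.

\begin{algorithm}[ht]
\caption{Distributed Ridge Regression with a Pilot Sketch}\label{alg:ridge}
\begin{algorithmic}
\STATE Draw a Gaussian sketch $S_0\in\R^{m\times n}$.
\STATE Let $\hat\lambda_2$ be the smallest $z\in[\lambda_1/2,\lambda_1]$ with $\frac1m\tr(S_0AA^TS_0^T+zI)^{-1}\le1/\lambda_1$.
\FOR{$k=1,\dots,q$ in parallel}
\STATE Draw a Gaussian sketch $S_k$ and compute $\hat x_k$ with $\lambda_2=\hat\lambda_2$.
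\ENDFOR
\STATE \textbf{Master:} output $\bar x=\frac1q\sum_k\hat x_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pilot}
If $m\ge\max(2\dl,4)$, then $\E[\beta(\hat\lambda_2)^2]^{1/2}\le120/m$, where the expectation is over $S_0$.
\end{theorem}

\subsection{Varying Sketch Sizes}

Suppose that worker $k$ has a Gaussian sketch with $m_k\ge\dl$ rows, that $N_k=m_k-\sum_ip_i^2>1$, and that the worker uses $\lambda_2=\lambda_1(1-\dl/m_k)$. Let the master average with weights proportional to $N_k-1$. By Corollary \ref{cor:bias} and the triangle inequality, the relative bias is at most $q/\sum_k(N_k-1)$. This bound depends on the sketch sizes only through their mean.

\section{Distributed Newton Sketch for Regularized Problems}\label{sec:newton}

Now let $H=A^TA+\lambda_1I$ be the Hessian at the current iterate and $g$ the gradient. The Newton direction is $\Delta^*=H^{-1}g$. A worker returns $\hat\Delta=\hat H^{-1}g$, where
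\[
\hat H^{-1}=\frac{\lambda_2}{\lambda_1}(A^TS^TSA+\lambda_2I)^{-1}.
\]

\begin{theorem}\label{thm:newton}
Let $S$ be a Gaussian sketch with $m>\dl$ and $N>1$, and let $\lambda_2=\lambda_2^*$. Then
\begin{equation}\label{eq:newton}
\Big(1-\frac1{4N}\Big)H^{-1}\preceq\E[\hat H^{-1}]\preceq\Big(1+\frac1{N-1}\Big)H^{-1}.
\end{equation}
If $m>d+1$, the upper bound becomes an equality as $\lambda_1\to0$. The bounds \eqref{eq:newton} also hold with $\hat H^{-1}$ replaced by $S^T(SA^TAS^T+\lambda_2^*I)^{-1}S$, where $S\in\R^{m\times d}$ is Gaussian. For both estimators, if $m\ge\max(2\dl,4)$ and $\hat\lambda_2$ is used in place of $\lambda_2^*$, then $\|H^{1/2}\E[\hat H^{-1}\mid S_0]H^{1/2}-I\|$ has root mean square at most $120/m$.
\end{theorem}

The second estimator is the form of sketch used in \cite{RZP25}. The limit $\lambda_1\to0$ recovers the inverse Wishart factor $m/(m-d-1)$ that \cite{BP20} uses for unregularized problems. Combining the bias bounds with a standard variance estimate gives the error of the average.

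\begin{corollary}\label{cor:rate}
For Gaussian sketches $S\in\R^{m\times n}$ with $m\ge\max(4\dl,20)$ and $\lambda_2=\lambda_2^*$,
\[
\E\|\bar x-x^*\|_H^2\le\frac{C\dl}{mq}\|Ax^*-b\|_2^2+\frac3{m^2}\|x^*\|_H^2,\qquad
\E\|\bar\Delta-\Delta^*\|_H^2\le\Big(\frac{C\dl}{mq}+\frac3{m^2}\Big)\|\Delta^*\|_H^2 .
\]
\end{corollary}

On a ridge problem, the iteration $x_{t+1}=x_t-\bar\Delta_t$ with fresh sketches therefore contracts $\E\|x_t-x^*\|_H^2$ by the factor $C\dl/(mq)+3/m^2$. This factor decreases in proportion to $1/q$ until $q$ is of order $m\dl$. With a bias bound of order $m^{-1/2}$, the guarantee would stop improving at $q$ of order $\dl$.

\section{Example Applications}\label{sec:apps}

\subsection{Logistic Regression}

With a design matrix $A_0$ and an $\ell_2$ penalty, the logistic Hessian is $A_0^TD_tA_0+\lambda_1I$ for a positive diagonal matrix $D_t$ that changes with the iterate. The singular values of $A=D_t^{1/2}A_0$ are in general unequal, and \cite{BP20} substitutes a heuristic value of $\sigma$. Theorem \ref{thm:newton} applies to this $A$ directly. Since $D_t\preceq I/4$, any $m\ge4$ that is at least twice the effective dimension of $A_0/2$ is valid at all iterates. One pilot sketch per iteration then gives a relative bias of order $1/m$.

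\subsection{Sketch-and-Project}

Let $1<m<d-1$, let $S$ be Gaussian, and let $\Pi$ be the orthogonal projection onto the row space of $SA$. Let $\kappa(s)$ solve $d_\kappa=s$. Theorem \ref{thm:main} with $\lambda_2=0$ gives
\[
A^TA\big(A^TA+\kappa(m-1)I\big)^{-1}\preceq\E[\Pi]\preceq A^TA\big(A^TA+\kappa(m+1)I\big)^{-1}.
\]
The approximation of $\E[\Pi]$ by this expression with $\kappa(m)$ is due to \cite{DLLM20} and was refined in \cite{DR24}. Those works cover more sketch distributions, but their error terms depend on the spectrum. On a consistent linear system, a sketch-and-project step \cite{GR15} maps the error $e$ to $(I-\Pi)e$. The display therefore gives its worst-case rate $1-\lambda_{\min}(\E[\Pi])$ up to one row, for every $A$.

\section{Conclusion}

For Gaussian and orthogonal sketches, the scaled regularization parameter is correct up to one row in every singular direction. For Gaussian sketches the remaining bias has order $1/m$, and no other value of the parameter improves this order in general. Our argument uses rotation invariance, so it does not cover sparse or Hadamard sketches. Finding explicit bounds of this kind for them is a natural next step.

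\section{Supplementary File}

For a Gaussian sketch, $G=\sqrt m\,SU$ has independent standard Gaussian columns $g_1,\dots,g_d\in\R^m$. Throughout the proofs we write
\[
\mu=m\lambda_2,\quad X=G\Sigma,\quad R=(XX^T+\mu I)^{-1},\quad P=X^TRX,\quad Q=I-P .
\]
For $\mu>0$ we have $Q=\mu(X^TX+\mu I)^{-1}$. For $\mu=0$ and $m<d$, $Q$ is almost surely a projection of rank $d-m$. Changing the sign of a column of $G$ shows that $\E[Q]$ is diagonal. Define
\[
f_i=\E[Q_{ii}]\in(0,1),\qquad \pi_i=1-f_i,\qquad \kappa_i=h_if_i/\pi_i ,
\]
so that $\pi_i=p_i(\kappa_i)$. Also put
\[
\varphi(\kappa)=\mu/\kappa+d_\kappa,\qquad \delta_i=m-\varphi(\kappa_i).
\]
This definition of $\delta_i$ is equivalent to the equality in \eqref{eq:main}.

\subsection{Proofs of Theorems in Section \ref{sec:ridge}}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:pair}}]
For constants $s\ge c\ge0$ and a uniform angle $\theta$,
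\[
O^TZO=\begin{pmatrix}s+c\cos\theta&c\sin\theta\\ c\sin\theta&s-c\cos\theta\end{pmatrix}.
\]
Put $z=s^2-c^2$, $a=1+(h+h')s+hh'z$ and $w=(h-h')c$. Then $J:=\det B^{-1}=a+w\cos\theta\ge1$, and
\[
B_{11}=\frac{1+h'(s-c\cos\theta)}{J},\quad
1-B_{11}=\frac{h(s+c\cos\theta+h'z)}{J},\quad
B_{12}^2=\frac{hh'c^2\sin^2\theta}{J^2}.
\]
The formulas for $B_{22}$ are obtained by exchanging $h$ with $h'$ and $c$ with $-c$ in the numerators. With $\rho=\sqrt{a^2-w^2}$, the Poisson kernel integrals are
\[
\E\Big[\frac1J\Big]=\frac1\rho,\qquad \E\Big[\frac{\cos\theta}J\Big]=-\frac{w}{\rho(a+\rho)} .
\]
Setting $e=wc/(a+\rho)$, we get
\[
\frac{h\,\E[B_{11}]}{1-\E[B_{11}]}=\frac{1+h'(s+e)}{s-e+h'z},\qquad
\frac{h'\,\E[B_{22}]}{1-\E[B_{22}]}=\frac{1+h(s-e)}{s+e+hz}.
\]
Both ratios are positive and finite because $Z\ne0$. The difference of their cross products is
\[
(1+h'(s+e))(s+e+hz)-(1+h(s-e))(s-e+h'z)=2ea-(h-h')(c^2+e^2).
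\]
This vanishes, since $(h-h')c^2=e(a+\rho)$ and $(h-h')e=w^2/(a+\rho)=a-\rho$. The common value of the two ratios is the required $\kappa$.

For the last identity, note that $B_{11}B_{22}+B_{12}^2=1/J+2B_{12}^2$. Hence
\[
(h-h')(B_{11}B_{22}+B_{12}^2)-(hB_{11}-h'B_{22})
=2hh'c\Big(\frac{\cos\theta}J+\frac{w\sin^2\theta}{J^2}\Big)
=2hh'c\,\frac{d}{d\theta}\frac{\sin\theta}{J},
\]
which has mean zero. Moreover,
\begin{equation}\label{eq:res}
\frac{h\kappa}{\kappa+h}-\frac{h'\kappa}{\kappa+h'}=(h-h')\,\frac{\kappa}{\kappa+h}\,\frac{\kappa}{\kappa+h'} .
\end{equation}
These two facts prove the identity for $h\ne h'$. The case $h=h'$ follows by continuity.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Write $b=UU^Tb+b^\perp$. Then $V^T\hat x=P\Sigma^{-1}U^Tb+\sqrt m\,X^TRSb^\perp$. The vector $Sb^\perp$ is centered and independent of $G$. The matrix $X^TR$ is integrable: it is bounded for $\mu>0$, and for $\mu=0$ it is the pseudoinverse of a nonsquare Gaussian matrix with nonsingular covariance. Taking expectations gives \eqref{eq:mean}.

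\emph{Step 1: a correlation inequality.} Let $\mu>0$ and $i\ne j$. By the Schur complement formula, the $\{i,j\}$ block of $Q$ is $(I+D^{1/2}ZD^{1/2})^{-1}$, where $D=\diag(h_i,h_j)$ and
\begin{equation}\label{eq:Z}
Z=[g_i\ g_j]^T\Big(\mu I+\sum_{l\ne i,j}h_lg_lg_l^T\Big)^{-1}[g_i\ g_j].
\end{equation}
Multiplying $[g_i\ g_j]$ on the right by an independent rotation $O$ preserves the law of $G$ and replaces $Z$ by $O^TZO$. Apply Lemma \ref{lem:pair} conditionally on $Z$. It gives a random $\kappa=\kappa(Z)$ such that $F_i=\kappa/(\kappa+h_i)$ and $F_j=\kappa/(\kappa+h_j)$ satisfy
\[
f_i=\E[F_i],\qquad f_j=\E[F_j],\qquad \E[Q_{ii}Q_{jj}+Q_{ij}^2]=\E[F_iF_j].
\]
Since $F_i$ and $F_j$ are increasing functions of the same variable,
\begin{equation}\label{eq:corr}
c_{ij}:=\E[Q_{ii}Q_{jj}+Q_{ij}^2]-f_if_j=\Cov(F_i,F_j)\ge0 .
\end{equation}
Taking expectations in \eqref{eq:res} gives $h_if_i-h_jf_j=(h_i-h_j)(f_if_j+c_{ij})$. As $h_if_i=\kappa_i\pi_i$, this is the same as
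\begin{equation}\label{eq:gap}
(\kappa_i-\kappa_j)\,\pi_i\pi_j=(h_i-h_j)\,c_{ij}.
\end{equation}
When $m<d$, bounded convergence extends \eqref{eq:gap} and $c_{ij}\ge0$ to $\mu=0$. In particular $\kappa_1\ge\dots\ge\kappa_d$ for every admissible $\lambda_2$.

\emph{Step 2: the case $\mu=0$.} Now $\tr Q$ is constant and $\sum_jQ_{ij}^2=Q_{ii}$. Summing the definition of $c_{ij}$ over $j\ne i$ gives
\[
\sum_{j\ne i}c_{ij}=f_i\pi_i-2\Var(Q_{ii})\le f_i\pi_i .
\]
Since $\sum_j\pi_j=m$, equation \eqref{eq:gap} yields
\[
\delta_i=\sum_j\big(\pi_j-p_j(\kappa_i)\big)
=\sum_{j\ne i}\frac{\pi_j(\kappa_i-\kappa_j)}{h_j+\kappa_i}
=\sum_{j\ne i}\frac{c_{ij}}{f_i\pi_i}\big(p_i(\kappa_i)-p_j(\kappa_i)\big).
\]
The last equality uses $p_i(\kappa_i)-p_j(\kappa_i)=f_i(h_i-h_j)/(h_j+\kappa_i)$. The weights $c_{ij}/(f_i\pi_i)$ are nonnegative and sum to at most one. Every difference in the sum lies in $[p_i(\kappa_i)-p_1(\kappa_i),\,p_i(\kappa_i)]$, and this interval contains zero. So it contains $\delta_i$.

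\emph{Step 3: the case $\mu>0$.} Append $M$ eigenvalues equal to $\mu/M$ to $h_1,\dots,h_d$, with new independent Gaussian columns $g'_1,\dots,g'_M$. For large $M$, Step 2 applies to the enlarged problem without regularization. For $i\le d$, the $i$th diagonal entry of its projection is
\[
h_i\,g_i^T\Big(XX^T+\frac\mu M\sum_{l=1}^Mg'_lg_l'^T\Big)^{-1}g_i\in[0,1].
\]
By the law of large numbers this tends to $P_{ii}$ almost surely. Hence the corresponding $\kappa_i^{(M)}$ tends to $\kappa_i$. The new eigenvalues contribute $\mu/(\mu/M+\kappa_i^{(M)})\to\mu/\kappa_i$ to the effective dimension. Thus $\delta_i^{(M)}\to\delta_i$, and the bounds of Step 2 pass to the limit.

\emph{Step 4: sharpness.} Let $m>d+1$ and $\mu\downarrow0$. By monotone convergence and the inverse Wishart mean, $f_i/\mu\to1/(h_i(m-d-1))$. Hence $\mu/\kappa_i\to m-d-1$ and $d_{\kappa_i}\to d$, so $\delta_i\to1$.

Next let $\mu=0$, $d=m+3$, $h_1=\dots=h_{d-1}=1$ and $h_d\downarrow0$. Then
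\[
\frac1{h_d+\kappa_d}=\E[g_d^TRg_d]\to\E\tr\Big(\sum_{l<d}g_lg_l^T\Big)^{-1}=m .
\]
Therefore $\delta_d\to m-(m+2)/(1+1/m)=-m/(m+1)$, which is arbitrarily close to $-1$ for large $m$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:bias}}]
For $h\ge0$ we have $h+\kappa\le(h+\lambda_1)\max(\kappa,\lambda_1)/\lambda_1$. Consequently, any nonnegative combination $\varphi$ of functions $\kappa\mapsto1/(h+\kappa)$ satisfies
\begin{equation}\label{eq:stab}
|\varphi(\lambda_1)-\varphi(\kappa)|\ge\lambda_1|\varphi'(\lambda_1)|\,\frac{|\kappa-\lambda_1|}{\max(\kappa,\lambda_1)} .
\end{equation}
The value $\lambda_2^*$ is admissible, because $m=\dl$ implies $m<d$. For this value,
\[
\varphi(\lambda_1)=m,\qquad \lambda_1|\varphi'(\lambda_1)|=m-\dl+\sum_jp_j(1-p_j)=N .
\]
So $\delta_i=\varphi(\lambda_1)-\varphi(\kappa_i)$ has the sign of $\kappa_i-\lambda_1$. We bound two ratios, the second of which is needed for Theorem \ref{thm:newton}:
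\begin{equation}\label{eq:ratios}
r_i=\frac{h_i+\lambda_1}{h_i+\kappa_i}=1-f_i\Big(1-\frac{\lambda_1}{\kappa_i}\Big),\qquad
\tilde r_i=\frac{\kappa_i}{\lambda_1}r_i=1-\pi_i\Big(1-\frac{\kappa_i}{\lambda_1}\Big).
\end{equation}
If $\kappa_i\ge\lambda_1$, then \eqref{eq:stab} and $\delta_i\le\pi_i$ give $1-\lambda_1/\kappa_i\le\pi_i/N$. Hence
\[
1-\frac{f_i\pi_i}N\le r_i\le1\le\tilde r_i\le\frac{\kappa_i}{\lambda_1}\le\frac N{N-1}.
\]
If $\kappa_i\le\lambda_1$, then \eqref{eq:stab} and $\delta_i\ge-f_i$ give $1-\kappa_i/\lambda_1\le f_i/N$. Hence
\[
1-\frac{f_i\pi_i}N\le\tilde r_i\le1\le r_i\le\frac{\lambda_1}{\kappa_i}\le\frac N{N-1}.
\]
As $f_i\pi_i\le1/4$, both ratios lie in $[1-\frac1{4N},\,1+\frac1{N-1}]$. The norm bounds follow because both norms are diagonal in the basis $v_1,\dots,v_d$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
(i) By \eqref{eq:gap} all the $\kappa_i$ are equal. Their common value is $\lambda_1$ exactly when $\E\tr P=\dl$. The function $\mu\mapsto\E\tr P$ is continuous and strictly decreasing, with limits $\min(m,d)$ at zero and $0$ at infinity. Since $0<\dl<d$, an admissible solution exists exactly when $m\ge\dl$, and it is unique. Its location follows from \eqref{eq:main}, which gives $0\le\delta_i\le p_1$.

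(ii) We bound $c_{ij}$ from below by a Cram\'er--Rao argument, as in \cite{C82}. Regard $F_i$ and $F_j$ as functions of $\kappa$ and let $\psi(\kappa)=\int_0^\kappa(F_i'F_j')^{1/2}\le1$. By the Cauchy--Schwarz inequality,
\[
(F_i(\kappa)-F_i(\kappa'))(F_j(\kappa)-F_j(\kappa'))\ge(\psi(\kappa)-\psi(\kappa'))^2 .
\]
Applying this to two independent copies of $\kappa(Z)$ and using \eqref{eq:corr} gives $c_{ij}\ge\Var(\psi)$, where $\psi=\psi(\kappa(Z))$.

Let $Y=(\|g_i\|^2+\|g_j\|^2)/2$, a Gamma$(m,1)$ variable. In \eqref{eq:Z} we have $Z=YZ_0$ with $Z_0$ independent of $Y$. The Cauchy--Schwarz inequality and integration by parts in $Y$ give
\begin{equation}\label{eq:cr}
c_{ij}\ge\frac{\Cov(\psi,Y)^2}{m}=\frac{\E[Y\partial_Y\psi]^2}{m}.
\end{equation}
The matrix $B$ of Lemma \ref{lem:pair} satisfies $-Y\partial_YB=B-B^2\succeq0$. Since $F_i=\E_O[B_{11}]$ and $F_j=\E_O[B_{22}]$, it follows that
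\[
-Y\partial_Y\psi=\big(\E_O[(B-B^2)_{11}]\,\E_O[(B-B^2)_{22}]\big)^{1/2}
\ge\E_O\big[\big((B-B^2)_{11}(B-B^2)_{22}\big)^{1/2}\big].
\]
The left side is at most $1/4$, which justifies the integration by parts. After taking the full expectation we may drop the rotation and let $B$ be the $\{i,j\}$ block of $Q$. Using $Q-Q^2=\mu X^TR^2X$ and $P_{ii}=h_ig_i^TRg_i$, we find
\[
(B-B^2)_{11}\ge(Q-Q^2)_{ii}=\mu h_i\|Rg_i\|^2\ge\frac{\mu P_{ii}^2}{h_i\|g_i\|^2},
\]
and likewise for $j$. As $\|g_i\|\|g_j\|\le Y$,
\[
-\E[Y\partial_Y\psi]\ge\frac{\mu}{\sqrt{h_ih_j}}\,\E\Big[\frac{P_{ii}P_{jj}}{Y}\Big].
\]

Put $M_0=D^{1/2}Z_0D^{1/2}$. The $\{i,j\}$ block of $P/Y$ is $M_0(I+YM_0)^{-1}$, so $u=P_{ii}P_{jj}/Y^2$ is nonincreasing in $Y$ for fixed $Z_0$. Chebyshev's association inequality under the size-biased law of $Y$, whose mean is $m+1$, gives $\E[Y^2u]\le(m+1)\E[Yu]$. Furthermore $P_{ij}^2\le P_{ii}P_{jj}$, so
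\[
2\,\E[P_{ii}P_{jj}]\ge\E[P_{ii}P_{jj}+P_{ij}^2]=\pi_i\pi_j+c_{ij}\ge\pi_i\pi_j .
\]
Thus $\E[P_{ii}P_{jj}/Y]\ge\pi_i\pi_j/(2(m+1))$, and \eqref{eq:cr} becomes
\[
c_{ij}\ge\frac{\mu^2\pi_i^2\pi_j^2}{4m(m+1)^2h_ih_j}\ge\frac{\lambda_2^2}{16m}\,\frac{\pi_i^2\pi_j^2}{h_ih_j}.
\]
Substituting into \eqref{eq:gap} and using $\pi_i/h_i=1/(h_i+\kappa_i)$ proves (ii).

(iii) Let $\epsilon=\max_{k\in\{i,j\}}|\kappa_k/\lambda_1-1|$ and $\epsilon_0=(p_i-p_j)/(3200m)$. We claim that $\epsilon\ge\epsilon_0$, and may assume $\epsilon\le1/4$. Then $d_{\kappa_j}\le\frac43\dl\le\frac23m$, so \eqref{eq:main} gives $\lambda_2\ge\frac34\lambda_1(\frac13-\frac16)=\lambda_1/8$. By (ii),
\[
2\epsilon\lambda_1\ge\kappa_i-\kappa_j\ge\frac{\lambda_1^2}{1024\,m}\cdot\frac{16}{25}\cdot\frac{h_i-h_j}{(h_i+\lambda_1)(h_j+\lambda_1)}=\frac{\lambda_1(p_i-p_j)}{1600\,m},
\]
which proves the claim. The quantity $|\kappa-\lambda_1|/(h_k+\kappa)$ increases as $\kappa$ moves away from $\lambda_1$. Hence
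\[
\beta(\lambda_2)\ge\frac{\epsilon_0\lambda_1}{h_i+(1+\epsilon_0)\lambda_1}\ge\frac45\,\epsilon_0(1-p_i). \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:orth}}]
Put $\tau=m\lambda_2/n$ and $L=AA^T+\tau I_n$. The eigenvalues of $L$ are $h_j+\tau$ for $j\le n$, where $h_j=0$ for $j>d$. Since $SS^T=(n/m)I$, we have $\hat x=A^TS^T(SLS^T)^{-1}Sb$.

The matrix $S^T(SLS^T)^{-1}S$ depends only on the row space of $S$, so its law does not change if $S$ is Gaussian. Apply Step 2 of the proof of Theorem \ref{thm:main} to the $n\times n$ data matrix $L^{1/2}$. It shows that the mean of this matrix is diagonal in the eigenbasis of $L$, with entries $1/(h_i+\tau+\nu_i)$ for some $\nu_i>0$. This is \eqref{eq:mean} with $\kappa_i=\tau+\nu_i$. The same step gives $\varphi(\kappa_i)=m-\delta_i$ with $|\delta_i|<1$, where now
\[
\varphi(\kappa)=\sum_{j=1}^n\frac{h_j+\tau}{h_j+\kappa}=d_\kappa+\frac\tau\kappa(n-d_\kappa).
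\]
Solving for $\tau$ gives the stated formula.

For the stated choice of $\lambda_2$ we have $\varphi(\lambda_1)=m$ and $\tau\le\lambda_1$. Therefore
\[
\lambda_1|\varphi'(\lambda_1)|=m-\sum_{j=1}^dp_j\frac{h_j+\tau}{h_j+\lambda_1}\ge m-\dl .
\]
By \eqref{eq:stab}, $|\kappa_i-\lambda_1|/\max(\kappa_i,\lambda_1)\le1/(m-\dl)$. It follows that $|\kappa_i-\lambda_1|/\kappa_i\le1/(m-\dl-1)$, which bounds $\beta(\lambda_2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:pilot}}]
Let $\mu^*=m\lambda_2^*$ and $\hat\mu=m\hat\lambda_2$. Both lie in $[m\lambda_1/2,m\lambda_1]$. Form $X$, $P$ and $Q$ from $S_0$ with $\mu=\mu^*$, and put $\eta=\dl-\tr P$.

We first show that $\E[\eta^2]\le12$. Since $N\ge m/2\ge\max(\dl,2)$, the bounds on \eqref{eq:ratios} give $|\E\eta|\le\dl/(N-1)\le2$ and $\tilde r_j\le2$. The gradient of $\tr P$ with respect to $G$ is $2XQ^2\Sigma/\mu^*$. Its squared Frobenius norm is $4\tr(\Sigma^2Q^3P)/\mu^*\le4\tr(\Sigma^2Q)/\mu^*$. By the Gaussian Poincar\'e inequality,
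\[
\Var(\eta)\le\frac4{\mu^*}\sum_jh_jf_j=\frac{4\lambda_1}{\mu^*}\sum_jp_j\tilde r_j\le\frac{8\dl}{m-\dl}\le8 .
\]

Next we compare $\hat\mu$ with $\mu^*$. Let $T(\mu)=\tr(XX^T+\mu I)^{-1}$. By construction $T(\hat\mu)\le1/\lambda_1$, with equality if $\hat\mu>m\lambda_1/2$. The Cauchy--Schwarz inequality gives $(1/T)'\ge1/m$. Considering the two signs of $\hat\mu-\mu^*$, and using $\mu^*T(\mu^*)=m-\tr P$, we obtain
\[
|\hat\mu-\mu^*|\le m\Big|\frac1{T(\mu^*)}-\lambda_1\Big|=\frac{m\lambda_1|\eta|}{m-\dl+\eta}.
\]
If $|\eta|\le m/4$, this is at most $4\lambda_1|\eta|$. If $|\eta|>m/4$, the same bound follows from $|\hat\mu-\mu^*|\le m\lambda_1/2$.

Finally, condition on $S_0$ and apply Theorem \ref{thm:main} with $\mu=\hat\mu$. Then $|\varphi(\lambda_1)-\varphi(\kappa_i)|\le1+4|\eta|$ and $\lambda_1|\varphi'(\lambda_1)|\ge m/2$. If $\kappa_i\ge\lambda_1$, then $m-1\le\varphi(\kappa_i)\le m/2+m\lambda_1/\kappa_i$, so $\kappa_i\le4\lambda_1$. Also $m+1\ge\varphi(\kappa_i)\ge m\lambda_1/(2\kappa_i)$, so $\kappa_i\ge\lambda_1/4$. By \eqref{eq:stab} and \eqref{eq:ratios},
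\begin{equation}\label{eq:pilot}
\max\big(|r_i-1|,|\tilde r_i-1|\big)\le\frac{4|\kappa_i-\lambda_1|}{\max(\kappa_i,\lambda_1)}\le\frac{8(1+4|\eta|)}m .
\end{equation}
The right side does not depend on $i$, and its root mean square is at most $8(1+4\sqrt{12})/m\le120/m$.
\end{proof}

\subsection{Proofs of Theorems in Section \ref{sec:newton}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:newton}}]
We have $\hat H^{-1}=VQV^T/\lambda_1$, so $H^{1/2}\E[\hat H^{-1}]H^{1/2}=V\diag(\tilde r_i)V^T$. For the second estimator take $G=\sqrt m\,SV$. The estimator then equals $V\Sigma^{-1}P\Sigma^{-1}V^T$, and the corresponding matrix is $V\diag(r_i)V^T$. The bounds on \eqref{eq:ratios} prove \eqref{eq:newton} in both cases, and \eqref{eq:pilot} proves the statement about $\hat\lambda_2$.

Let $m>d+1$ and $\lambda_1\to0$. Then $N\to m-d$ and $\mu/\lambda_1\to m-d$. By Step 4 of the proof of Theorem \ref{thm:main}, $\tilde r_i=f_i(h_i+\lambda_1)/\lambda_1\to(m-d)/(m-d-1)$, which is the limit of the upper bound.
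\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:rate}}]
The mean squared error of the average is at most the squared bias plus $1/q$ times the mean squared error of one worker. Since $N-1\ge0.7m$, Corollary \ref{cor:bias} and Theorem \ref{thm:newton} give the terms with $3/m^2$. It remains to bound the error of one worker.

Put $\gamma=m/(m-\dl)\in[1,4/3]$, so that $\hat H=\gamma A^TS^TSA+\lambda_1I$. The error equals $\hat H^{-1}A^T(\gamma S^TS-I)y$, where $y=b-Ax^*$ for ridge regression and $y=-A\Delta^*$ for the Newton direction. Its $H$-norm is at most $\Theta\|\xi\|_2$, with
\[
\Theta=\|H^{1/2}\hat H^{-1}H^{1/2}\|,\qquad \xi=W^T(\gamma S^TS-I)y,\qquad W=AH^{-1/2}.
\]
By the Cauchy--Schwarz inequality, it suffices to prove $\|\xi\|_{L^4}\le C\sqrt{\dl/m}\,\|y\|_2$ and $\|\Theta\|_{L^4}\le C$.

For the first bound let $\|y\|_2=1$. Then $S^TSy$ has the law of $\chi y+\sqrt{\chi/m}\,(I-yy^T)\zeta$, where $m\chi$ is a $\chi^2_m$ variable and $\zeta$ is an independent standard Gaussian vector. Since $\|W\|\le1$, $\|W\|_F^2=\dl$ and $\gamma-1\le\sqrt{\dl/m}$,
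\[
\|\xi\|_{L^4}\le(\gamma-1)+C\|W\|/\sqrt m+C\|W\|_F/\sqrt m\le C\sqrt{\dl/m}.
\]

For the second bound let $\Lambda=\diag(\sqrt{p_j})$. In the basis $v_1,\dots,v_d$,
\[
H^{-1/2}\hat HH^{-1/2}\succeq\Lambda G^TG\Lambda/m+I-\Lambda^2 .
\]
Split the coordinates into block 1, where $p_j>1/2$, and block 2. Block 1 has $k\le2\dl\le m/2$ coordinates. If $k=0$, then $\Theta\le2$. Otherwise let $s=\sigma_{\min}(G_1)/\sqrt m$ and $a=\|G_2\Lambda_2\|/\sqrt m$, which are independent. If the quadratic form on the right is at most one at $x=(x_1,x_2)$, then $\|x_2\|_2\le\sqrt2$ and $s\|x_1\|_2/\sqrt2\le1+\sqrt2a$. Hence
\[
\Theta^{1/2}\le\sqrt2+(\sqrt2+2a)/s .
\]
We use two standard Gaussian estimates \cite[Propositions 10.1 and 10.4]{HMT11}:
\[
\E\|G_2\Lambda_2\|\le\sqrt m\,\|\Lambda_2\|+\|\Lambda_2\|_F,\qquad
\Pr\Big(\frac1s\ge\frac{\mathrm{e}\,m}{m-k+1}\,u\Big)\le u^{-(m-k+1)}\quad(u\ge1).
\]
The first, together with Gaussian concentration, gives $\E[a^8]\le C$. The second gives $\E[s^{-8}]\le C$, because $m-k\ge m/2\ge10$. Therefore $\|\Theta\|_{L^4}\le C$.
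\end{proof}

\end{document}
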